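# On the Coverage of Monte Carlo Highest Posterior Density Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The highest posterior density regions of Wei and Tanner (1990) are level sets of a Monte Carlo mixture, and their coverage is estimated from the simulations that built the mixture. Convergence in the Lévy metric (Geyer and Tierney, 1992) leaves the coverage undetermined where the posterior density is flat. We show that, for every positive Harris recurrent sampler, the difference between estimated and actual coverage tends to zero almost surely, uniformly over levels. The complete data posterior must be continuous in the parameter, or else have values at the simulated points that do not depend on the version of the density. No mixing rate or moment condition is needed. Under these conditions the regions never undercover in the limit. Their coverage tends to the nominal value in probability if the Monte Carlo noise has dimension at least one on every flat set of positive probability, and almost surely if it has dimension at least three. Examples show that dimension two is not enough and that irreducibility cannot be replaced by ergodicity.

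---

Wei and Tanner (1990) proposed a way of finding highest posterior density regions in missing data problems from a single Monte Carlo run. Let $x$ be the observed data, $y$ the missing data, and $P$ the distribution of $y$ given $x$. The complete data posterior $k(\theta,y)=p(\theta|x,y)$, a density with respect to a $\sigma$-finite measure $\mu$, is known. A Markov chain $Z_i=(y_i,\theta_i)$ is run with the joint posterior as its equilibrium distribution. Following Tanner and Wong (1987) and Gelfand and Smith (1990), the posterior density $h(\theta)=\int k(\theta,y)\,dP(y)$ is estimated by

$$h_n(\theta)=\frac1n\sum_{i=1}^n k(\theta,y_i).$$

The coverage of the level set $S_{n,\gamma}=\{h_n\ge\gamma\}$ is then estimated by the fraction of the $\theta_i$ that fall in it. Write $H$ for the posterior distribution of $\theta$ and $H_n$ for the empirical distribution of $\theta_1,\ldots,\theta_n$, and put

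$$F(\gamma)=H(h<\gamma),\qquad F_n(\gamma)=H(h_n<\gamma),\qquad F_{n,n}(\gamma)=H_n(h_n<\gamma).$$

Thus $1-F_{n,n}(\gamma)$ is the coverage reported for $S_{n,\gamma}$, and $1-F_n(\gamma)$ is the coverage it actually has.

Geyer and Tierney (1992) compare each of $F_n$ and $F_{n,n}$ with $F$ in the Lévy metric. They warn that, at a jump of $F$, the limiting coverage could lie anywhere in the jump. Jumps occur when $h$ is flat on a set of positive probability, as when a parameter with a uniform prior is identified only up to a set. The region is then cut out by Monte Carlo noise alone, and this noise depends on the points used to measure coverage. This note asks whether $F_n$ and $F_{n,n}$ are nevertheless close *to each other*, that is, whether

$$\Delta_n=\sup_\gamma|F_{n,n}(\gamma)-F_n(\gamma)|\to0 .$$

Theorem 2 shows that they are. Theorem 3 describes the resulting coverage, and Theorem 4 shows that more than ergodicity is involved.

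Earlier results do not reach this case. Hyndman (1996) and Cadre, Pelletier and Pudlo (2013) calibrate level sets of density estimates in the same way, the latter proving convergence for independent data under conditions that exclude flat parts. Liang and Barber (2025) and Amann (2025) obtain conditional coverage, in probability, for stable procedures with independent data. They either inflate the region or assume a bounded density, which in Amann's work is that of the scores. Our scores $h_n(\theta)$ pile up at each jump of $F$. Adams and Nobel (2010) prove uniform convergence over a fixed Vapnik–Chervonenkis (VC) class under any ergodic sampling, but the sets $S_{n,\gamma}$ need not lie in such a class. Two of our tools have precedents. Liang and Barber treat a batch of observations as a test sample, and Devroye and Wagner (1979) use the spread of a kernel sum to show that thresholding it is insensitive to single terms.

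Throughout, $\theta$ and $y$ range over Polish spaces, and $k$ is finite and jointly measurable. Except in Theorem 4, the chain is positive Harris recurrent, with any initial distribution. An irreducible chain with an equilibrium distribution has this property once a null set of states is removed (Nummelin, 1984).

We use the regenerative construction of such chains (Asmussen, 2003, Section VII.3). There are an integer $a$, a recurrent set, a probability $\nu$, and $0<\delta<1$ such that the $a$-step transition probability from each point of the set dominates $\delta\nu$. On visiting the set, toss a $\delta$-coin. Draw the state $a$ steps later from $\nu$ on success and from the residual distribution on failure, and then fill in the intermediate states. Each draw from $\nu$ starts a new *tour*.

Let $W_j$ consist of the first state of tour $j$ and the randomness used within it, and let $W_0$ do the same for the segment before the first tour. Then:

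- The $W_j$ are independent, and $W_1,W_2,\ldots$ are identically distributed.
- Tour $j$ is a fixed function of $(W_j,W_{j+1})$, and the initial segment is a function of $(W_0,W_1)$.
- The length $\tau_j$ of tour $j$ depends only on $W_j$. It is not constant, and $\bar\tau=E\tau_1<\infty$. The length of the initial segment depends only on $W_0$.
- The expected occupation measure of a tour is $\bar\tau$ times the equilibrium distribution.

Let $T_j$ be the time just before tour $j$ starts. Each $n\ge T_1$ can be written $n=T_{N+1}+\ell$ with $0\le\ell<\tau_{N+1}$, where $N=N(n)$ is the number of complete tours, and $n/N\to\bar\tau$ almost surely. Then $nh_n$ equals

$$s_{N,\ell}(\theta)=e_{N,\ell}(\theta)+\sum_{j=1}^N K_j(\theta).$$

Here $K_j(\theta)$ is the sum of $k(\theta,y_i)$ over tour $j$, and $e_{N,\ell}(\theta)$ is the sum over the initial segment and the first $\min(\ell,\tau_{N+1})$ states of tour $N+1$. The term $e_{N,\ell}$ need not be small, so we condition on

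$$\mathcal G_N=\sigma(W_0,W_1,W_{N+1},W_{N+2}),$$

which determines it. Since $\sum_{\ell\ge0}\Pr(\ell<\tau_{N+1})=\bar\tau$, the Borel–Cantelli lemma takes the following form.

**(B)** If $\Pr(E_{N,\ell}|\mathcal G_N)\le p_N$ for all $\ell$, and $\sum p_N<\infty$, then almost surely $E_{N,\ell}$ occurs for only finitely many of the pairs $(N,\ell)$ with $\ell<\tau_{N+1}$.

It is convenient to handle one point per tour. Fix $r\ge1$ and a Borel set $A$ on which $h$ is bounded. Let $\vartheta_j$ be the $r$th parameter value in tour $j$ if there is one and it lies in $A$. Otherwise let $\vartheta_j$ be a dummy point, which belongs to none of the sets below and at which every $K_i$ is zero. We call $(\vartheta_j)$ a *stream*. Its odd-numbered terms are independent and identically distributed, as are its even-numbered terms. For sets $S$ of parameter values put

$$\lambda(S)=\Pr(\vartheta_1\in S),\qquad \lambda_N(S)=\frac1N\sum_{j=1}^N1_S(\vartheta_j).$$

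Let $r$ vary, and let $A$ run through a countable partition of $H$-almost all of the parameter space. The measures $\lambda$ sum to $\bar\tau H$, and the sum of the $\lambda_N$ differs from $\bar\tau H_n$ by $o(1)$ in total variation. By the law of large numbers for the total masses, finitely many streams eventually carry all but $\epsilon$ of both sums. So comparisons of $H_n$ with $H$, up to an arbitrary $\epsilon$, may be proved one stream at a time.

The first step is to reduce the horizontal slack in the Lévy metric almost to the size of one term of the mixture.

**Theorem 1** *Let $\delta_n=(\log n)^5/n$. Almost surely, for every $\epsilon>0$ and all sufficiently large $n$,*

$$F_n(\gamma-\delta_n)-\epsilon\le F_{n,n}(\gamma)\le F_n(\gamma+\delta_n)+\epsilon\qquad\text{for all }\gamma .$$

PROOF. Put $b=b_N=(\log N)^5$ and $s=s_{N,\ell}$. It suffices to show for each stream and each $\epsilon>0$ that almost surely, for all large $N$, all $\ell<\tau_{N+1}$ and all $t$,

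$$\lambda(s\ge t+b)-2\epsilon\le\lambda_N(s\ge t)\le\lambda(s\ge t-b)+2\epsilon. \tag{1}$$

Let $m=\lceil(\log N)^2\rceil$. Cut $2,\ldots,N-1$ into batches of $2m$ consecutive indices, discarding the fewer than $2m$ left over. For a batch $B$, let $\lambda_B$ be the empirical measure of its $\vartheta_j$. Let $R_B$ be the sum of the $K_j$ over $B$ and the two adjacent indices. The points $\vartheta_j$, $j\in B$, are independent of the pair $(s-R_B,\mathcal G_N)$.

For $m$ independent observations, the empirical and true distribution functions differ somewhere by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ (Massart, 1990). Apply this to the odd and even members of each batch. Since $4Ne^{-2m\epsilon^2}$ is summable, (B) shows that eventually

$$|\lambda_B(s-R_B\ge t)-\lambda(s-R_B\ge t)|\le\epsilon\qquad\text{for all }B\text{ and }t.$$

As $R_B\ge0$, this gives

$$\lambda(s\ge t+b)-\lambda(R_B>b)-\epsilon\le\lambda_B(s\ge t)\le\lambda(s\ge t-b)+\lambda_B(R_B>b)+\epsilon .$$

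Averaging over batches yields (1), provided the averages of $\lambda(R_B>b)$ and $\lambda_B(R_B>b)$ tend to zero.

Each $K_j$ occurs in at most two of the $R_B$, and $E\int K_j\,d\lambda=\bar\tau\int h\,d\lambda<\infty$. Markov's inequality and the law of large numbers show that the first average is $O(m/b)$ almost surely.

For the second, if $j\in B$ then $R_B(\vartheta_j)\le X_j+Y_{j,N}$, where

$$X_j=(K_{j-1}+K_j+K_{j+1})(\vartheta_j),\qquad Y_{j,N}=\sum_{i\le N,\ 2\le|i-j|\le2m}K_i(\vartheta_j).$$

The $X_j$ are finite, stationary and finitely dependent, so the fraction exceeding $b/2$ tends to zero. The sum $\sum_{j\le N}Y_{j,N}$ is nondecreasing in $N$. Its mean is $O(Nm)$, because $K_i$ is independent of $\vartheta_j$ when $|i-j|\ge2$. Markov's inequality and Borel–Cantelli along powers of two show that the sum is almost surely $O(Nm(\log N)^2)$. Hence the fraction of the $Y_{j,N}$ exceeding $b/2$ is $O(1/\log N)$. □

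Together with the convergence of $F_n$ to $F$, Theorem 1 gives the Lévy convergence of $F_{n,n}$. It also settles a point in Geyer and Tierney's argument, where the exceptional set from Egoroff's theorem must have small $H_n$-measure although it depends on the sample path.

Removing the slack altogether requires a condition, since densities can be altered on null sets. Let $\theta$ and $y$ be independent and uniform on $[0,1]$, and take the version $k(\theta,y)=1+1_{[\theta=y]}$. Let the sampler set $y_{i+1}=\theta_i$ and draw a fresh $\theta_{i+1}$. Then $h_n=1$ almost everywhere, but $h_n(\theta_i)=1+1/n$ for $i<n$. We exclude this by assuming the following.

**(V)** Either (i) $k(\theta,y)$ is continuous in $\theta$ for every $y$, or (ii) for the stationary chain, the law of $(\theta_i,y_j)$ is absolutely continuous with respect to $H\times P$ for all $i$ and $j$.

Alternative (ii) says that the numbers $k(\theta_i,y_j)$ almost surely do not depend on the version. It holds for Gibbs samplers and for blockwise Metropolis–Hastings samplers whose target and proposals have densities with respect to a product measure. Indeed, for each pattern of updates and acceptances, $(\theta_i,y_j)$ consists of distinct coordinates of the initial state and the proposals, and these have a joint density.

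We also need a measure of the noise in a sum along the chain. For $f\in L^1(P)$ let $\hat f(W_j,W_{j+1})$ be the sum of $f(y_i)$ over tour $j$. With $W_2'$ an independent copy of $W_2$, put

$$Df=\hat f(W_1,W_2)+\hat f(W_2,W_3)-\hat f(W_1,W_2')-\hat f(W_2',W_3).$$

This is a bounded linear map from $L^1(P)$ to integrable random variables. Since tour lengths are not constant, $D1\ne0$.

**Lemma 1** *(a) Let $f=(f_1,\ldots,f_d)$, with $Df_1,\ldots,Df_d$ linearly independent. There is a constant $C$ such that, for all $N\ge1$, $b\ge1$ and all cubes $Q$ of side $b$,*

$$\Pr\Big(\sum_{j=1}^N\hat f(W_j,W_{j+1})\in Q\ \Big|\ \mathcal G_N\Big)\le Cb^dN^{-d/2}.$$

*The cube may depend on $\mathcal G_N$.*

*(b) If $f$ is real and $Df=0$, there is a function $u$ such that almost surely $\hat f(W_1,W_2)=\bar\tau\int f\,dP+u(W_1)-u(W_2)$.*

PROOF. For (b), take $u(w)=E\hat f(w,W_2)$ and condition the identity $Df=0$ on $(W_1,W_2)$.

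For (a), let $\varphi$ be the conditional characteristic function of the sum, and put

$$\psi_t(w,w')=E\exp\{it\cdot(\hat f(w,W_2)+\hat f(W_2,w'))\}.$$

First integrate out $W_3,W_6,\ldots,W_{3r}$, where $r=\lfloor(N-1)/3\rfloor$. The pairs $(W_{3j-1},W_{3j+1})$, $j\le r$, are independent of each other and of $\mathcal G_N$. Hence

$$|\varphi(t)|\le\big(E|\psi_t(W_1,W_3)|\big)^r\le\big(E|\psi_t(W_1,W_3)|^2\big)^{r/2}=\big(E\cos(t\cdot Df)\big)^{r/2}.$$

By linear independence there are $L$ and $c>0$ with $E[(t\cdot Df)^2;\,|Df|\le L]\ge c|t|^2$ for all $t$. Since $1-\cos v\ge v^2/3$ for $|v|\le1$, we get $|\varphi(t)|\le e^{-cr|t|^2/6}$ for $|t|\le1/L$. Esseen's (1968) inequality bounds the probability of any ball of radius $L$ by $C_dL^d\int_{|t|\le1/L}|\varphi(t)|\,dt$, which is $O(N^{-d/2})$. Cover $Q$ by $O(b^d)$ such balls. □

**Theorem 2** *Under condition (V), $\Delta_n\to0$ almost surely.*

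PROOF. Write $k_\theta=k(\theta,\cdot)$. On $\{h<\infty\}$ the map $\theta\mapsto k_\theta$ is a Borel map into the separable space $L^1(P)$. Call a Borel subset $A$ *finite-dimensional* if the $Dk_\theta$, $\theta\in A$, span a finite-dimensional space. Choose a countable union of such sets with the largest possible $H$-measure. Its complement $\Theta_0$ meets every finite-dimensional set in an $H$-null set. It therefore suffices to prove

$$\sup_\gamma|\lambda_N(S_{n,\gamma})-\lambda(S_{n,\gamma})|\to0 \tag{2}$$

for streams with $A\subset\Theta_0$ and for streams with $A$ finite-dimensional.

*Suppose $A\subset\Theta_0$.* For $\lambda^4$-almost every $(\theta^0,\ldots,\theta^3)$, the four elements $Dk_{\theta^r}$ are linearly independent, since each avoids the span of its predecessors. Fix such a quadruple and apply Lemma 1(a) to $f_r=k_{\theta^r}-k_{\theta^0}$, $r=1,2,3$. Given $\mathcal G_N$, the four numbers $s_{N,\ell}(\theta^r)$ lie in a common interval of length $2b_N$ with probability $O(b_N^3N^{-3/2})$, uniformly in $\ell$.

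This bound is summable, so by (B) the event occurs for only finitely many $n$. By Fubini's theorem, for almost every sample path this is so for $\lambda^4$-almost every quadruple. Bounded convergence now gives

$$\sup_t\lambda(|nh_n-t|\le b_N)^4\le\lambda^4\Big\{\max_{r,r'}|nh_n(\theta^r)-nh_n(\theta^{r'})|\le2b_N\Big\}\to0 .$$

With (1) this proves (2).

*Suppose $A$ is finite-dimensional.* Choose $\theta^1,\ldots,\theta^d\in A$ so that the $Dk_{\theta^r}$ form a basis of the span, and write $Dk_\theta=\sum_rc_r(\theta)Dk_{\theta^r}$. Apply Lemma 1(b) to $k_\theta-\sum_rc_r(\theta)k_{\theta^r}$ and sum over tours. For each fixed $\theta\in A$, almost surely for all $N$,

$$\sum_{j=1}^NK_j(\theta)=c(\theta)\cdot a_N+g_N(\theta). \tag{3}$$

Here $a_N$ has coordinates $\sum_{j\le N}K_j(\theta^r)$. The remainder $g_N(\theta)$ is a constant plus $u_\theta(W_1)-u_\theta(W_{N+1})$, so it is $\mathcal G_N$-measurable.

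We need (3) at the random points $\vartheta_j$ as well. By separability there are a countable set $A_0\subset A$ and Borel maps $q_v:A\to A_0$, $v\ge1$, with

$$\operatorname{dist}(q_v\theta,\theta)+\|k_{q_v\theta}-k_\theta\|_{L^1(P)}\le2^{-v}.$$

Continuity of $D$ gives $c(q_v\theta)\to c(\theta)$. Let $M$ be the set of pairs $(\theta,y)$, $\theta\in A$, at which $k(q_v\theta,y)$ fails to converge to $k(\theta,y)$. Under (i), $M$ is empty. In any case $M$ is $H\times P$-null, because the $L^1$ distances are summable.

After time $T_1$ the chain starts from $\nu$, so its law is absolutely continuous with respect to the stationary law. Under either alternative of (V), then, $M$ almost surely contains no pair $(\theta_i,y_j)$ with $i,j>T_1$. Also, almost surely, for $H$-almost every $\theta$ it contains no $(\theta,y_j)$ with $j>T_1$.

Put $\bar g_N(\theta)=\limsup_vg_N(q_v\theta)$, or zero if this is infinite. Almost surely (3) holds throughout $A_0$. Passing to the limit, it holds with $\bar g_N$ in place of $g_N$ at $\lambda$-almost every $\theta$ and at every $\vartheta_j\in A$. So, up to a set that is null for both $\lambda$ and $\lambda_N$, each $A\cap S_{n,\gamma}$ belongs to the class

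$$\{\theta\in A:\ c(\theta)\cdot a+\bar g_N(\theta)+e_{N,\ell}(\theta)\ge t\},\qquad(a,t)\in\mathbb R^{d+1}.$$

These are the sets on which a fixed function plus a member of a vector space of dimension at most $d+1$ is nonnegative. The class therefore has VC dimension at most $d+1$ (Wenocur and Dudley, 1981). It is determined by $\mathcal G_N$, which is independent of $\vartheta_2,\ldots,\vartheta_{N-1}$. Each member is a pointwise limit of members with rational $(a,t)$, so suprema over it are measurable.

For $m$ independent points, the largest deviation over such a class exceeds $\epsilon$ with probability at most $8(m+1)^{d+1}e^{-m\epsilon^2/32}$ (Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13). Apply this to the odd and even members of the stream, and then use (B), to obtain (2). □

In short, the noise is either too low-dimensional to single out the sample points, or so high-dimensional that it eventually swamps each point's own contribution to the mixture.

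We turn to the region that Wei and Tanner recommend. For $0<\alpha<1$ let $\gamma_{n,\alpha}$ be the $\lceil n\alpha\rceil$th smallest of the $h_n(\theta_i)$. The actual coverage and its worst error are

$$C_n(\alpha)=H(S_{n,\gamma_{n,\alpha}}),\qquad \Gamma_n=\sup_\alpha|C_n(\alpha)-(1-\alpha)| .$$

After Theorem 2, only exact ties among the values of $h_n$ can keep $\Gamma_n$ from vanishing. Let $\mathcal N$ be the space of $f\in L^1(P)$ whose sums $\Sigma_n=\sum_{i\le n}f(y_i)$ are bounded in probability. These functions produce no growing noise.

**Lemma 2** *We have $f\in\mathcal N$ if and only if $Df=0$ and $\int f\,dP=0$. If $f\notin\mathcal N$, then $|\Sigma_n|\to\infty$ in probability. If the chain is reversible and aperiodic, then $\mathcal N=\{0\}$.*

PROOF. If $\int f\,dP\ne0$, the ergodic theorem gives $|\Sigma_n|\to\infty$. Assume from now on that $\int f\,dP=0$.

Suppose $Df$ and $D1$ are linearly independent. Apply Lemma 1(a) to $(f,1)$ and sum over $\ell$ to get

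$$\Pr(N(n)=N,\ |\Sigma_n|\le b)\le C'b^2/N,\qquad b\ge1 .$$

The sum of this over $|N-n/\bar\tau|\le\epsilon n$ is $O(\epsilon)$ as $n\to\infty$, and the other values of $N(n)$ have vanishing total probability. Hence $|\Sigma_n|\to\infty$ in probability.

Otherwise $Df=\beta D1$ for some $\beta$. The time $T_{N+1}$ is independent of $(W_{N+1},W_{N+2})$ and strictly increasing in $N$. Summing over $N$ and $\ell$ therefore gives

$$\Pr\big(n\ge T_1,\ (W_{N(n)+1},W_{N(n)+2})\in B\big)\le E[\tau_1;\,(W_1,W_2)\in B].$$

So any finite function of this pair is bounded in probability, and Lemma 1(b), applied to $f-\beta$, gives

$$\Sigma_n=\beta\,(n-\bar\tau N(n))+O_P(1).$$

This is bounded in probability if $\beta=0$. If $\beta\ne0$ it diverges in probability, since Lemma 1(a), applied to the function $1$, gives $\Pr(N(n)=N)\le C'N^{-1/2}$ for all $n$. This proves the first two assertions. In particular $\mathcal N$ is closed and does not depend on the initial distribution.

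For the last assertion, take the chain stationary and two-sided, and let $f\in\mathcal N$. A stationary sequence with tight partial sums is a coboundary (Schmidt, 1977). That is, $f(y_i)=\xi_i-\xi_{i+1}$, where $\xi_i$ is a fixed measurable function of the path shifted by $i$. By the ergodic theorem, the empirical distribution of the sums $\Sigma_n=\xi_1-\xi_{n+1}$ determines $\xi_1$. So $\xi_1$ is a function of $Z_1,Z_2,\ldots$, and in the same way it is a function of $Z_0,Z_{-1},\ldots$.

The past and future are conditionally independent given $Z_1$, so $\xi_1=u(Z_1)$ for some $u$. Thus $f(y_1)=u(Z_1)-u(Z_2)$. Reversibility gives $f(y_2)=-f(y_1)$ almost surely, and aperiodicity then forces $f=0$. □

Define the *rank* of a set $A\subset\{h<\infty\}$ as the dimension, modulo $\mathcal N$, of the span of the differences $k_\theta-k_{\theta'}$ with $\theta,\theta'\in A$. This is the dimension of the Monte Carlo noise on $A$. For a reversible aperiodic sampler it depends only on the model. Let

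$$\rho_d=\sup\{H(A):\ A\text{ is Borel},\ h\text{ is constant on }A,\ A\text{ has rank at most }d\}.$$

Then $\rho_0\le\rho_1\le\rho_2$, and none of these exceeds the largest jump of $F$.

**Theorem 3** *Under condition (V):*

*(a) Almost surely, $\liminf_n\inf_\alpha\{C_n(\alpha)-(1-\alpha)\}\ge0$.*

*(b) $\Gamma_n\le\rho_0+o_P(1)$. If the chain is stationary, reversible and aperiodic, then $\Gamma_n\to\rho_0$ in probability.*

*(c) Almost surely, $\limsup_n\Gamma_n\le\rho_2$.*

PROOF. Let $J_n$ be the largest jump of $F_n$. Since $F_{n,n}(\gamma_{n,\alpha})<\alpha\le F_{n,n}(\gamma_{n,\alpha}+)$,

$$-\Delta_n\le C_n(\alpha)-(1-\alpha)\le J_n+\Delta_n .$$

By Theorem 2 this proves (a). If $J_n>2\Delta_n$, then $F_{n,n}$ also jumps at a point $\gamma$ where $F_n$ has its largest jump. Letting $\alpha$ increase to $F_{n,n}(\gamma+)$ gives $\Gamma_n\ge J_n-\Delta_n$. Thus $|\Gamma_n-J_n|\le2\Delta_n$ in all cases, and it remains to study $J_n$.

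Call $(\theta^0,\ldots,\theta^{d+1})$ *separated* if $h$ is not constant on it or if it has rank $d+1$. Choose its points successively from a set of probability $J_n$ on which $h_n$ is constant. At each step after the first, avoid those $\theta$ for which $h(\theta)=h(\theta^0)$ and $k_\theta$ lies, modulo $\mathcal N$, in the affine span of the $k_{\theta^r}$ already chosen. The avoided set is Borel and has probability at most $\rho_d$, and the resulting tuple is separated. Therefore

$$(J_n-\rho_d)_+^{d+2}\le H^{d+2}\{\text{separated tuples on which }h_n\text{ is constant}\}. \tag{4}$$

For $d=0$, a separated pair has $k_{\theta^1}-k_{\theta^0}\notin\mathcal N$. By Lemma 2 its probability of being tied tends to zero, and so does the expectation of the right side of (4). This proves the upper bound in (b).

For a stationary, reversible, aperiodic chain, the $k_\theta$ agree $P$-almost everywhere as $\theta$ ranges over a set $A$ of rank zero. By Fubini's theorem $h_n$ is then almost surely constant almost everywhere on $A$. So $J_n\ge\rho_0$, which completes (b).

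For $d=2$, fix a separated quadruple. If $h$ is not constant on it, then by the ergodic theorem $h_n$ is eventually not constant on it. Otherwise the three differences $k_{\theta^r}-k_{\theta^0}$ have mean zero, and by Lemma 2 their images under $D$ are linearly independent. Lemma 1(a) and (B) again show that $h_n$ is eventually not constant on it. By Fubini's theorem and bounded convergence, the right side of (4) tends to zero almost surely. This proves (c). □

The correct coverage is not obtained at the cost of a needlessly large region. Any set $A$ with $\mu(A)\le\mu(S_{n,\gamma})$ has no more mass under $h_n$ than $S_{n,\gamma}$ does. Hence $H(A)\le H(S_{n,\gamma})+\int|h_n-h|\,d\mu$, and the last term tends to zero by Geyer and Tierney's first theorem.

Bayes' billiard table shows that the dimensions in Theorem 3 are sharp. Let $\theta$ be uniform on $[0,1]$, let $y$ be the unobserved number of successes in $d\ge1$ trials with success probability $\theta$, and let there be no observed data. Use independent sampling. Then $h=1$, so $F$ consists of a single jump, and Lévy convergence says nothing about $C_n(\alpha)$.

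The complete data posteriors are multiples of the Bernstein polynomials of degree $d$, and every set of positive measure has rank $d$. So $\Gamma_n\to0$ in probability for every $d$, and almost surely for $d\ge3$. The polynomial $h_n$ is constant exactly when the $d+1$ values of $y$ have occurred equally often. This is the return to the origin of a $d$-dimensional lattice walk with bounded steps of mean zero, which happens infinitely often for $d\le2$ (Chung and Fuchs, 1951). At those times the region is the whole interval, so $\limsup\Gamma_n=1$. Taking $d=2$ shows that $\rho_2$ cannot be replaced by $\rho_1$ in (c).

Geyer and Tierney's arguments appeal only to ergodicity of the chain. Theorems 2 and 3 need more.

**Theorem 4** *There are a model on the circle with a positive real-analytic complete data posterior, a stationary ergodic reversible Metropolis–Hastings chain, and a sequence $n_r\to\infty$, such that almost surely $\Delta_{n_r}\to1$ and $\sup_\alpha C_{n_r}(\alpha)\to0$.*

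PROOF. Work on $\mathbb R/\mathbb Z$. Put $q_1=2$, $q_{r+1}=2^{16q_r}$, $n_r=2^{8q_r}$ and $c_r=e^{-q_r}$, and let

$$w(t)=1+2\sum_rc_r\cos2\pi q_rt,\qquad\omega=\sum_r1/q_r .$$

Then $w$ is a positive real-analytic density and $\omega$ is irrational. Take $\theta$ uniform and $y=\theta+\eta$, where $\eta$ is independent with density $w$. So $k(\theta,y)=w(\theta-y)$ and $h=1$.

Start in equilibrium, let $\theta_{j+1}=\theta_j\pm\omega$ with equal probabilities, and draw each $\eta_j$ afresh. This is a reversible Metropolis–Hastings chain that always accepts. It is ergodic because $\omega$ is irrational, but it is not irreducible. We have

$$h_n(\theta)=1+2\sum_vc_v\operatorname{Re}\big(e^{2\pi iq_v\theta}A_{v,n}\big),\qquad A_{v,n}=\frac1n\sum_{j=1}^ne^{-2\pi iq_vy_j}.$$

Let $B_{v,n}$ be the same average with $\theta_j$ in place of $y_j$. Conditioning on the $\theta_j$ gives $E|A_{v,n}-c_vB_{v,n}|^2\le1/n$.

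The fractional part of $q_v\omega$ lies between $q_v/q_{v+1}$ and twice that. For $v<r$ it therefore lies in $[1/q_r,1/4]$, and

$$E|B_{v,n}|^2=\frac1{n^2}\sum_{j,j'}(\cos2\pi q_v\omega)^{|j-j'|}\le\frac2{n(1-\cos2\pi q_v\omega)}\le\frac{q_r^2}{4n}.$$

Take $n=n_r$. The terms with $v<r$, together with the error in replacing $A_{r,n}$ by $c_rB_{r,n}$, have expected supremum norm $O(q_r2^{-4q_r})$. This remains summable after division by $c_r^2=e^{-2q_r}$, so they are almost surely $o(c_r^2)$. The terms with $v>r$ are also $o(c_r^2)$.

For $j\le n_r$, the number $q_r(\theta_j-\theta_1)$ is within $2n_rq_r/q_{r+1}\to0$ of an integer. Hence almost surely, uniformly in $\theta$,

$$h_{n_r}(\theta)=1+2c_r^2\{\cos2\pi q_r(\theta-\theta_1)+o(1)\}.$$

At every sample point the expression in braces is $1-o(1)$. So the level set through the smallest of the $h_{n_r}(\theta_j)$ contains all the sample points, while its Lebesgue measure tends to zero. It also contains every region $S_{n_r,\gamma_{n_r,\alpha}}$. □

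Finally, no rate can be attached to Theorem 2 without further assumptions, even for independent sampling. Suppose $h=1$ on $[0,1]$. Given the $y_i$, the $\theta_i$ have densities $k(\cdot,y_i)$, so the conditional mean of $H_n(S_{n,1})-H(S_{n,1})$ is $\int(h_n-1)_+\,d\mu$. Now let $y$ record the cell containing $\theta$ in a countable partition with masses $p_j$. Then

$$E\Delta_n\ge\tfrac12E\int|h_n-h|\,d\mu\ge\sum_jp_j(1-p_j)^n,$$

and the last sum can tend to zero arbitrarily slowly. Reusing the simulations does make the reported coverage optimistic in such problems. Under the conditions of Theorem 2, the optimism vanishes in the limit.
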